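\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Short Proofs of Lipschitz Bounds for Global-Local Graph Policies\\ with Applications to Projected REINFORCE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Detering, Grell and Meyer-Brandis bounded the Lipschitz constants of a message-passing neural network and of its derivative, both viewed as functions of the parameters. We prove their theorem from one chain-rule estimate and a short induction. The resulting bound is stronger: a single explicit formula replaces their five depth regimes, and it is uniform in the depth whenever the layers are contractive. The same estimate applies to both policy heads and gives their score-function bounds.

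As an application, we recover both of their convergence theorems for projected REINFORCE. The proof of almost sure convergence needs neither the ODE method nor a martingale convergence theorem, and it makes no assumption on the stationary set. All proofs are self-contained.
\end{abstract}

\tableofcontents

\section{Introduction}

A planner who controls a dynamic network often makes one decision for the whole graph and one for each node. A financial regulator, for example, fixes a budget and divides it among banks. Detering, Grell and Meyer-Brandis~\cite{DGM} represent such policies by a message-passing neural network (MPNN) with a global and a local head, and train them with projected REINFORCE. Their main estimate, \cite[Theorem~1]{DGM}, controls how the MPNN and its derivative depend on the parameters. It leads to bounds for the score function \cite[Theorem~4]{DGM}, and from there to two convergence guarantees \cite[Theorems~5 and~6]{DGM}.

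The proofs of the Lipschitz bounds in \cite{DGM} follow the strategy used for feedforward networks by Herrera, Krach and Teichmann~\cite{HKT}. They write out the Jacobians and estimate their differences at two parameter vectors. This takes three layer lemmas with eighteen constants, two propositions that combine them, and a summation with several cases. Related work propagates smoothness through general chains of computations \cite{RH}, differentiates a layered network twice along a line \cite[Section~4.2]{DD25}, or bounds second partial derivatives of MPNNs to study generalization \cite{Ju}. Using the chain rule for this purpose is therefore not new, and our first-order recursion is the one in \cite{HKT,DGM}. The simplification comes from two observations. First, one quantity controls both the slope of a layer and the curvature that its nonlinearity adds, for all three types of layer. Second, the resulting recursion is dominated by the square of a geometric sum, so it never has to be solved.

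For almost sure convergence, \cite{DGM} invokes a theorem of Borowski and Miasojedow~\cite{BM}, which rests on a projected ODE and assumes that the stationary set has empty interior. Li and Milzarek~\cite{LM} showed that proximal stochastic gradient methods need no such assumption. They combine the Moreau-envelope inequality of Davis and Drusvyatskiy~\cite{DD18} with Lipschitz continuity of the gradient of the envelope, martingale convergence and an excursion argument. We keep the envelope inequality, but measure stationarity by the gap between the envelope and the objective. The other three ingredients are then replaced by a fact about real sequences, known from \cite{AIS}, whose proof takes one line.

The paper contains the following results.
\begin{itemize}
\item Theorem~\ref{thm:mpnn} implies \cite[Theorem~1]{DGM}. It has a better dependence on the depth whenever the squared layer gain $q$ lies in $[1/3,3]$.
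\item Theorem~\ref{thm:score} implies \cite[Theorem~4]{DGM}. The smaller bounds obtained there for inactive local decisions turn out to hold for every action.
\item Theorem~\ref{thm:as} is \cite[Theorem~5]{DGM} without the empty-interior hypothesis.
\item Theorem~\ref{thm:finite} is \cite[Theorem~6]{DGM}. It is included for completeness, with the argument of \cite{GLZ,DGM}.
\end{itemize}
We do not revisit the complementary input-side estimates \cite[Theorems~2 and~3]{DGM}, whose proofs are already short and which play no role in these four results.

Sections~\ref{sec:mdp} and~\ref{sec:arch} recall the control problem and the policy. Section~\ref{sec:results} states the results, and the appendix proves them. The entire proof of the main theorem is in Appendices~\ref{app:layer} and~\ref{app:mpnn}.

\section{Markov Decision Processes with Graph States}\label{sec:mdp}

We use the model of \cite{DGM}. A state $s=(X,E)$ consists of node features $X\in\R^{n\times d_0}$ and a nonnegative weighted adjacency matrix $E\in\R^{n\times n}$. The states form a Borel set $\mathcal S$. An action $a=(a_{\mathrm{glob}},a_1,\dots,a_n)$ has a global component from a finite set, and a given map $\eta$ with values in $\{0,1\}$ decides whether the local components are active. If $\eta(a_{\mathrm{glob}})=1$, then $a_i$ ranges over a nonempty subset $\mathcal A_{\mathrm{node},i}(s)$ of a fixed finite set, depending measurably on $s$. Otherwise every $a_i$ is a dummy action. We write $\mathcal A(s)$ for the set of these actions.

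A transition kernel, a fixed initial state and a stationary policy $\pi_\theta$ generate a trajectory $(S_t,A_t)_{t\ge0}$. The rewards $R_t=r(S_t,A_t,S_{t+1})$ come from a measurable function with $|r|\le R_{\max}$, where $R_{\max}>0$. For $\gamma\in(0,1)$, the objective is
\[
J(\theta):=\sum_{t\ge0}\gamma^t\,\E_\theta[R_t].
\]

\section{Message-Passing Policy Architecture}\label{sec:arch}

\begin{definition}[MPNN encoder]
Let $x^{(0)}$ be the vector of node features. For $k=1,\dots,K$ and each node $i$, set
\[
v_i^{(k)}:=\Bigl(x_i^{(k-1)},\ \bigoplus_{j:E_{ji}>0}E_{ji}x_j^{(k-1)},\ \bigoplus_{j:E_{ij}>0}E_{ij}x_j^{(k-1)}\Bigr),
\qquad
x_i^{(k)}:=\sigma\bigl(W^{(k)}v_i^{(k)}+b^{(k)}\bigr)\in\R^{d_k}.
\]
Here $\bigoplus$ is a sum or a mean, empty aggregates are zero, and $\sigma$ acts on each coordinate. The encoder is $f^K(\theta):=x^{(K)}$.
\end{definition}

Thus $v^{(k)}=A^{(k)}(E)x^{(k-1)}$ for a matrix $A^{(k)}(E)$ that does not depend on the parameters. The Lipschitz bounds below hold for every aggregation of this form.

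\begin{definition}[Policy heads]
The global head $\pi_\theta^G(\cdot\mid s)$ is the softmax of $W^G\sum_i x_i^{(K)}+b^G$. The local head $\pi_\theta^i(\cdot\mid s)$ is the softmax of those coordinates of $W^Nx_i^{(K)}+b^N$ that belong to $\mathcal A_{\mathrm{node},i}(s)$. For $a\in\mathcal A(s)$, the policy is given by
\begin{equation}\label{eq:policy}
\log\pi_\theta(a\mid s)=\log\pi_\theta^G(a_{\mathrm{glob}}\mid s)+\eta(a_{\mathrm{glob}})\sum_{i=1}^n\log\pi_\theta^i(a_i\mid s).
\end{equation}
\end{definition}

The vector $\theta$ lists the entries of all weights and biases. Vectors, including $\theta$, carry the Euclidean norm. Matrices, linear maps and bilinear maps carry the operator norm.

\section{Regularity and Convergence Analysis}\label{sec:results}

\subsection{Lipschitz Bounds in the Parameters}\label{sec:lip}

Fix a state and put $d:=\max\{d_0,\dots,d_K\}$.

\begin{assumption}[Bounded weights and features]\label{ass}
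The activation is twice differentiable, with $|\sigma'|^2\le s_1$ and $|\sigma''|^2\le s_2$. The aggregation matrices satisfy $\norm{A^{(k)}(E)}\le\rho$. The parameters range over a convex set $\mathcal P$ on which
\[
\norm{W^{(k)}}\le\beta\quad(1\le k\le K),\qquad \norm{W^G},\norm{W^N}\le\beta_H,
\]
and on which every entry of $x^{(0)},\dots,x^{(K)}$ has square at most $s_0$.
\end{assumption}

This covers \cite[Assumption~1]{DGM}, with $\rho=\norm{A(E)}$ and $s_0=\max\{\norm\sigma_\infty^2,f_{\max}^2\}$, where $f_{\max}$ bounds the entries of $X$. Define
\[
q:=s_1\rho^2\beta^2,\qquad \kappa:=n(s_0\rho^2d+1),\qquad S_k(q):=\sum_{j=0}^{k-1}q^j,\qquad S_0(q):=0.
\]
The constant called $\alpha$ in \cite{DGM} is $s_1\kappa$. As in that paper, $\cO(\cdot)$ refers to $n$, $d$ and $K$, with the constants of Assumption~\ref{ass} held fixed.

\begin{theorem}[Lipschitz bounds for the encoder]\label{thm:mpnn}
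Under Assumption~\ref{ass}, the maps $f^K$ and $D_\theta f^K$ are Lipschitz on $\mathcal P$, with respective constants
\[
B_{\le K}:=\sqrt{s_1\kappa\,S_K(q)}
\qquad\text{and}\qquad
L_{\le K}:=C\,S_K(\sqrt q)^2,
\quad\text{where } C:=2s_1\rho\sqrt\kappa+\sqrt{s_2}\,\kappa .
\]
In particular, $L_{\le K}^2=\cO\bigl(n^2d^2S_K(\sqrt q)^4\bigr)$.
\end{theorem}

\begin{remark}[Comparison of the depth factors]\label{rem:depth}
Theorem~1 of \cite{DGM} states the same bound for $B_{\le K}$, together with $L_{\le K}^2=\cO(n^2d^2G_K(q))$. The two depth factors are
\[
G_K(q)=\begin{cases}
1,&q<1/3,\\ K,&q=1/3,\\ (3q)^K,&1/3<q<3,\\ K3^{2K},&q=3,\\ q^{2K},&q>3,
\end{cases}
\qquad\qquad
S_K(\sqrt q)^4=\begin{cases}
\cO(1),&q<1,\\ K^4,&q=1,\\ \cO(q^{2K}),&q>1.
\end{cases}
\]
Hence $S_K(\sqrt q)^4=\cO(G_K(q))$ for every $q$, and Theorem~\ref{thm:mpnn} contains that result. For $1/3\le q\le3$, the ratio of the new factor to the old one tends to zero.
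\end{remark}

\begin{example}[Sharpness for $q>1$]
Following \cite[Example~1]{DGM}, take one isolated node, scalar features, $x^{(0)}=0$, $\sigma=\tanh$, $K\ge2$ and $W^{(k)}=(\beta,0,0)$, so that $q=\beta^2$. Let $b^{(1)}=t$ and $b^{(K)}=1$, and let the other biases vanish. Then $f^K=\tanh(1+\beta^{K-1}t+\cO(t^3))$ as $t\to0$, with second derivative $\tanh''(1)\,q^{K-1}$ at $t=0$. The rate $q^{K}$ for $L_{\le K}$ is therefore attained for every $q>1$.
\end{example}

\begin{theorem}[Lipschitz bounds for the policy]\label{thm:score}
Let Assumption~\ref{ass} hold and put $Z_H:=\beta_H^2B_{\le K}^2+n(s_0d+1)$. For every $a\in\mathcal A(s)$, the score $\nabla_\theta\log\pi_\theta(a\mid s)$ is bounded on $\mathcal P$ by $B_g$ and is $L_g$-Lipschitz there, where
\[
B_g:=\sqrt{8nZ_H},\qquad L_g:=\sqrt{8n}\,\bigl(\beta_HL_{\le K}+2B_{\le K}\bigr)+2nZ_H .
\]
In particular, $\log\pi_\theta(a\mid s)$ is $B_g$-Lipschitz, and
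\[
B_g^2=\cO\bigl(n^2d\,S_K(q)\bigr),\qquad
L_g^2=\cO\bigl(n^3d^2S_K(\sqrt q)^4+n^4d^2S_K(q)^2\bigr).
\]
\end{theorem}

\begin{remark}[Comparison of the prefactors]
Replacing $S_K(\sqrt q)^4$ by $G_K(q)$ gives the bounds of \cite[Theorem~4]{DGM} for $\eta(a_{\mathrm{glob}})=0$. For $\eta(a_{\mathrm{glob}})=1$, that theorem asserts $B_g^2=\cO(n^3dS_K(q))$ and $L_g^2=\cO(n^4d^2G_K(q))$. These follow as well, because $S_K(q)\le S_K(\sqrt q)^2$.
\end{remark}

\subsection{Application to Projected REINFORCE}\label{sec:conv}

Now let $\mathcal S$ be compact, let the aggregation be a sum or a mean, and let $\sigma$ be twice differentiable with bounded derivatives. On every bounded box of parameters, Assumption~\ref{ass} then holds uniformly in the state. Indeed, the entries of $A^{(k)}(E)$ are uniformly bounded, and so are the features, by induction on $k$.

Let $\Theta$ be the box of parameters with all entries in $[-W_\Theta,W_\Theta]$, where $W_\Theta>0$. From here on, $B_g,L_g>0$ denote any bound and any Lipschitz constant for the score on $\Theta$ that are valid for all admissible $(s,a)$. Theorem~\ref{thm:score} supplies such constants. Set
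\[
L_J:=\frac{R_{\max}}{(1-\gamma)^2}\Bigl(L_g+\frac{1+\gamma}{1-\gamma}B_g^2\Bigr),\qquad
M:=\frac{B_gR_{\max}}{(1-\gamma)(1-\sqrt\gamma)} .
\]

Algorithm~1 of \cite{DGM} uses the random-horizon form \cite{ZKZB} of the REINFORCE estimator \cite{Wil}. Draw a trajectory under $\pi_\theta$ and two integers $T,T'\ge0$, all independent, with $\mathbb P(T=j)=(1-\gamma)\gamma^j$ and $\mathbb P(T'\ge t)=\gamma^{t/2}$. Put
\[
\widehat g(\theta):=\frac{1}{1-\gamma}\,\nabla_\theta\log\pi_\theta(A_T\mid S_T)\sum_{t=0}^{T'}\gamma^{t/2}R_{T+t}.
\]
Given $\theta_0\in\Theta$, step sizes $\alpha_k>0$ and batch sizes $m_k\ge1$, the iteration is
\begin{equation}\label{eq:alg}
\theta_{k+1}:=\Pi_\Theta(\theta_k+\alpha_k\bar g_k).
\end{equation}
Here $\Pi$ denotes Euclidean projection, and $\bar g_k$ is the mean of $m_k$ fresh independent samples of $\widehat g(\theta_k)$. Let $N_\Theta(\theta):=\{v:\langle v,y-\theta\rangle\le0\text{ for all }y\in\Theta\}$ be the normal cone. Its polar is the tangent cone $T_\Theta(\theta)$, and the stationary set is
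\[
S_\Theta:=\{\theta\in\Theta:\Pi_{T_\Theta(\theta)}\nabla J(\theta)=0\}
=\{\theta\in\Theta:\nabla J(\theta)\in N_\Theta(\theta)\}.
\]

\begin{theorem}[Almost sure convergence]\label{thm:as}
If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then the iterates \eqref{eq:alg} satisfy $\operatorname{dist}(\theta_k,S_\Theta)\to0$ almost surely.
\end{theorem}

\begin{theorem}[Finite-time bound]\label{thm:finite}
Suppose that $\alpha_{\max}:=\max_{k<N}\alpha_k<2/L_J$. Put $w_k:=\alpha_k-L_J\alpha_k^2/2$, $W_N:=\sum_{k<N}w_k$ and $\Delta_0:=\max_\Theta J-J(\theta_0)$. Let $\tau$ be independent of the iterates, with $\mathbb P(\tau=k)=w_k/W_N$ for $0\le k<N$. Then
\[
\E\,\bigl\lVert\Pi_{T_\Theta(\theta_{\tau+1})}\nabla J(\theta_{\tau+1})\bigr\rVert^2
\le 2(1+L_J\alpha_{\max})^2\,\frac{\Delta_0+M^2\sum_{k<N}\alpha_k/m_k}{W_N}
+2M^2\sum_{k<N}\frac{w_k}{W_Nm_k}.
\]
\end{theorem}

\appendix
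\section{Appendix}

\subsection{Proofs for Subsection~\ref{sec:lip}}

By the mean value inequality, bounds for $\norm{Du}$ and $\norm{D^2u}$ on a convex set are Lipschitz constants for $u$ and $Du$ on that set. Continuity of $D^2u$ is not required. It therefore suffices to estimate derivatives at a single point $\theta\in\mathcal P$.

\subsubsection{One estimate for all layers}\label{app:layer}

\begin{lemma}[Layer estimate]\label{lem:layer}
Write $\theta=(\theta',W,b)$, and let $v=(v_1,\dots,v_m)$ be a twice differentiable function of $\theta'$. Let $\phi$ be twice differentiable with $\norm{D\phi}\le c_1$ and $\norm{D^2\phi}\le c_2$. Put
\[
u:=\phi(Wv_1+b,\dots,Wv_m+b),\qquad Z:=\norm W^2\norm{Dv}^2+\norm v^2+m .
\]
Then $u$ is twice differentiable in $\theta$, and
\[
\norm{Du}^2\le c_1^2Z,\qquad
\norm{D^2u}\le c_1\bigl(\norm W\norm{D^2v}+2\norm{Dv}\bigr)+c_2Z .
\]
\end{lemma}

\begin{proof}
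Let $z_i:=Wv_i+b$. For directions $h=(h',h_W,h_b)$ and $g=(g',g_W,g_b)$, the product rule gives
\begin{align*}
Dz_i[h]&=W\,Dv_i[h']+h_Wv_i+h_b,\\
D^2z_i[h,g]&=W\,D^2v_i[h',g']+h_W\,Dv_i[g']+g_W\,Dv_i[h'].
\end{align*}
By the first line and the Cauchy--Schwarz inequality,
\[
\norm{Dz[h]}\le\norm W\norm{Dv}\norm{h'}+\norm v\norm{h_W}_F+\sqrt m\,\norm{h_b}\le\sqrt Z\,\norm h .
\]
By the second line, $\norm{D^2z}\le\norm W\norm{D^2v}+2\norm{Dv}$. Insert these bounds into the chain rule, $Du=D\phi\,Dz$ and $D^2u=D\phi\,D^2z+D^2\phi[Dz,Dz]$.
\end{proof}

\subsubsection{Bounds for the encoder}\label{app:mpnn}

\begin{proof}[Proof of Theorem~\ref{thm:mpnn}]
Put $\lambda:=\sqrt q$. We show by induction that
\[
\norm{Dx^{(k)}}^2\le s_1\kappa\,S_k(q),\qquad \norm{D^2x^{(k)}}\le C\,S_k(\lambda)^2 .
\]
For $k=0$, all terms vanish. For $k\ge1$, apply Lemma~\ref{lem:layer} with $m=n$, $v=A^{(k)}(E)x^{(k-1)}$ and $\phi$ the coordinatewise activation. We may take $c_1=\sqrt{s_1}$ and $c_2=\sqrt{s_2}$, since the entrywise product of two unit vectors has norm at most one. The induction hypothesis gives
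\[
Z\le\beta^2\rho^2s_1\kappa\,S_{k-1}(q)+\rho^2s_0nd+n=\kappa\bigl(qS_{k-1}(q)+1\bigr)=\kappa\,S_k(q),
\]
which proves the first bound. Since $\sqrt{S_{k-1}(q)}\le S_k(q)$, the lemma also yields
\begin{align*}
\norm{D^2x^{(k)}}
&\le\lambda\norm{D^2x^{(k-1)}}+2s_1\rho\sqrt{\kappa S_{k-1}(q)}+\sqrt{s_2}\,\kappa S_k(q)\\
&\le C\bigl(\lambda S_{k-1}(\lambda)^2+S_k(\lambda^2)\bigr).
\end{align*}
The second bound follows, because $S_k(\lambda^2)\le S_{2k-1}(\lambda)$ and
\[
\lambda S_{k-1}(\lambda)^2+S_{2k-1}(\lambda)
=\bigl(1+\lambda S_{k-1}(\lambda)\bigr)\bigl(S_{k-1}(\lambda)+\lambda^{k-1}\bigr)=S_k(\lambda)^2. \qedhere
\]
\end{proof}

\subsubsection{Bounds for the policy}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Consider $z\mapsto z_j-\log\sum_l e^{z_l}$, where $j$ is admissible and the sum runs over the admissible coordinates. Let $p$ be the corresponding softmax vector, extended by zeros. The gradient $e_j-p$ has norm at most $\sqrt2$. The negative Hessian is the covariance matrix $\operatorname{diag}(p)-pp^\top$, which lies between $0$ and $I$.

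Each of the two terms in \eqref{eq:policy} is a layer in the sense of Lemma~\ref{lem:layer}.
\begin{itemize}
\item For the global term, take $m=1$, $v=\sum_ix_i^{(K)}$, $c_1=\sqrt2$ and $c_2=1$. Summation over the nodes has operator norm $\sqrt n$, so $Z\le nZ_H$.
\item For the sum of the local terms, take $m=n$ and $v=x^{(K)}$, so $Z\le Z_H$. The $n$ summands depend on disjoint blocks of logits, so $c_1=\sqrt{2n}$ and $c_2=1$.
\end{itemize}
In both cases, the lemma and the derivative bounds just proved give
\[
\norm{Du}\le\sqrt{2nZ_H},\qquad
\norm{D^2u}\le\sqrt{2n}\,\bigl(\beta_HL_{\le K}+2B_{\le K}\bigr)+nZ_H .
\]
Adding the two contributions gives $B_g$ and $L_g$. The stated orders follow from $Z_H=\cO(ndS_K(q))$ and $L_{\le K}=\cO(ndS_K(\sqrt q)^2)$.
\end{proof}

The two heads were estimated separately, so the proof also covers separate encoders of the same architecture.

\subsection{Proofs for Subsection~\ref{sec:conv}}

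\subsubsection{The objective and its gradient estimator}

The next lemma is the standard likelihood-ratio computation; see \cite{ZKZB,YGL}.

\begin{lemma}[Smoothness and unbiasedness]\label{lem:pg}
The gradient $\nabla J$ exists and is $L_J$-Lipschitz on $\Theta$. For $\theta\in\Theta$, we have $\E\,\widehat g(\theta)=\nabla J(\theta)$ and $\norm{\widehat g(\theta)}\le M$.
\end{lemma}

\begin{proof}
Put $\ell_t:=\sum_{j\le t}\log\pi_\theta(A_j\mid S_j)$. Replacing the policy by counting measure on $\mathcal A(s)$ defines a finite measure on paths $(S_0,A_0,\dots,S_{t+1})$ that does not depend on $\theta$. The law of the path has density $e^{\ell_t}\le1$ with respect to it. By Theorem~\ref{thm:score}, the first two derivatives of $\ell_t$ are bounded by a multiple of $t+1$ on every bounded box, uniformly in the path. Dominated convergence thus allows us to differentiate twice under the sum and the integral:
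\[
\nabla J=\sum_{t\ge0}\gamma^t\,\E_\theta[R_t\nabla\ell_t],\qquad
\nabla^2J=\sum_{t\ge0}\gamma^t\,\E_\theta\bigl[R_t(\nabla^2\ell_t+\nabla\ell_t\nabla\ell_t^\top)\bigr].
\]
In the interior of $\Theta$, this gives
\[
\norm{\nabla^2J}\le R_{\max}\sum_{t\ge0}\gamma^t\bigl((t+1)L_g+(t+1)^2B_g^2\bigr)=L_J .
\]
The Lipschitz bound extends to $\Theta$ by continuity. Averaging over $T$ and $T'$ gives
\[
\E\,\widehat g(\theta)=\sum_{j,t\ge0}\gamma^{j+t}\,\E_\theta\bigl[R_{j+t}\nabla\log\pi_\theta(A_j\mid S_j)\bigr]=\nabla J(\theta).
\]
Finally, $\norm{\widehat g(\theta)}\le M$ because $\sum_t\gamma^{t/2}=1/(1-\sqrt\gamma)$.
\end{proof}

In particular, $\norm{\nabla J}\le M$ on $\Theta$, and
\begin{equation}\label{eq:taylor}
\bigl|J(y)-J(\theta)-\langle\nabla J(\theta),y-\theta\rangle\bigr|\le\frac{L_J}2\norm{y-\theta}^2
\qquad(y,\theta\in\Theta).
\end{equation}

\subsubsection{Convergence of the iterates}

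\begin{proof}[Proof of Theorem~\ref{thm:as}]
On $\Theta$, define the envelope and the gap by
\[
\Phi(\theta):=\max_{y\in\Theta}\Bigl\{J(y)-\frac{L_J}2\norm{y-\theta}^2\Bigr\},\qquad \Gamma:=\Phi-J\ge0 .
\]
The function $\Phi$ is a maximum of uniformly Lipschitz functions, so $\Phi$ and $\Gamma$ are Lipschitz and bounded. If $\Gamma(\theta)=0$, then $J(\theta+t(y-\theta))-J(\theta)\le L_Jt^2\norm{y-\theta}^2/2$ for all $y\in\Theta$ and $t\in(0,1]$. Dividing by $t$ and letting $t\downarrow0$ shows that $\theta\in S_\Theta$. By compactness, it therefore suffices to prove that $\Gamma_k:=\Gamma(\theta_k)\to0$ almost surely.

We first argue as in \cite[Theorem~2.1]{DD18}. Condition on $\theta_k=\theta$, and let $y$ attain the maximum in $\Phi(\theta)$. Projection onto $\Theta$ does not increase the distance to $y$, so
\[
\Phi(\theta_{k+1})\ge J(y)-\frac{L_J}2\norm{y-\theta-\alpha_k\bar g_k}^2
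\ge\Phi(\theta)+L_J\alpha_k\langle\bar g_k,y-\theta\rangle-\frac{L_J}2M^2\alpha_k^2 .
\]
The inner product has conditional mean $\langle\nabla J(\theta),y-\theta\rangle$, which is at least $\Gamma(\theta)$ by \eqref{eq:taylor}. Hence
\[
\E\,\Phi(\theta_{k+1})-\E\,\Phi(\theta_k)\ge L_J\alpha_k\,\E\,\Gamma_k-\frac{L_J}2M^2\alpha_k^2 .
\]
Summing over $k$ shows that $\sum_k\alpha_k\Gamma_k$ has finite expectation, so it is finite almost surely.

Fix an outcome for which this sum is finite. Since $\Gamma$ is Lipschitz and $\norm{\theta_{k+1}-\theta_k}\le M\alpha_k$, there is a constant $c$ with $|\Gamma_{k+1}-\Gamma_k|\le c\alpha_k$. Therefore
\[
\sum_k\bigl|\Gamma_{k+1}^2-\Gamma_k^2\bigr|\le\sum_kc\alpha_k(2\Gamma_k+c\alpha_k)<\infty .
\]
Thus $\Gamma_k$ converges. Its limit is zero, because $\sum_k\alpha_k\Gamma_k<\infty$ while $\sum_k\alpha_k=\infty$.
\end{proof}

\subsubsection{The finite-time estimate}

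The first half of the following proof is the argument of \cite[Corollary~2]{GLZ}, and the second half is from \cite{DGM}.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $u_k:=(\theta_{k+1}-\theta_k)/\alpha_k$ and $e_k:=\bar g_k-\nabla J(\theta_k)$. Lemma~\ref{lem:pg} and independence within the batch give $\E[e_k\mid\theta_k]=0$ and $\E\norm{e_k}^2\le M^2/m_k$. The projection in \eqref{eq:alg} satisfies $\bar g_k-u_k\in N_\Theta(\theta_{k+1})$. Testing this with the point $\theta_k$ gives $\langle\bar g_k,u_k\rangle\ge\norm{u_k}^2$, so \eqref{eq:taylor} yields
\[
J(\theta_{k+1})-J(\theta_k)\ge w_k\norm{u_k}^2-\alpha_k\langle e_k,u_k\rangle .
\]
Let $u_k^0$ be defined like $u_k$, with $\nabla J(\theta_k)$ in place of $\bar g_k$. It is a function of $\theta_k$, and $\norm{u_k-u_k^0}\le\norm{e_k}$. Hence $\E\langle e_k,u_k\rangle=\E\langle e_k,u_k-u_k^0\rangle\le M^2/m_k$, and summation gives
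\begin{equation}\label{eq:steps}
\sum_{k<N}w_k\,\E\norm{u_k}^2\le\Delta_0+M^2\sum_{k<N}\frac{\alpha_k}{m_k}.
\end{equation}

The norm of the projection of a vector onto a closed convex cone equals its distance from the polar cone. Consequently,
\[
\bigl\lVert\Pi_{T_\Theta(\theta_{k+1})}\nabla J(\theta_{k+1})\bigr\rVert
\le\norm{\nabla J(\theta_{k+1})-(\bar g_k-u_k)}
\le(1+L_J\alpha_{\max})\norm{u_k}+\norm{e_k}.
\]
Square this using $(x+y)^2\le2x^2+2y^2$, take expectations, and average with the weights $w_k/W_N$. The claim then follows from \eqref{eq:steps}.
\end{proof}

\end{document}
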